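# A Memory–Sample Lower Bound for One-Pass Robust Mean Estimation near the Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean estimation for $\mathcal N(\mu^*,I_d)$ when an adversary replaces an $\varepsilon$-fraction of $n$ samples and $\delta=1-2\varepsilon$ is small. Chen, Sridharan and Steurer obtain error $O(\sqrt k\,\delta^{-1/k})$ from $d^{O(k)}$ samples, and hence the optimal error $O(\sqrt{\log(1/\delta)})$ from $d^{O(\log(1/\delta))}$ samples.

We prove unconditionally that a one-pass algorithm cannot improve the order of these exponents unless its memory is almost linear in $1/\delta$. Fix $\eta\in(0,1)$ and the constant in the error. There is $c>0$ such that, if $1/c\le\log(1/\delta)\le d^c$ and $100/\delta\le n\le d^{c\log(1/\delta)}$, attaining the optimal error in one pass takes more than $(d/\delta)^{1-\eta}$ bits. The same bound holds for error $O(\sqrt k\,\delta^{-1/k})$ when $1/c\le k\le\log(1/\delta)$, the error is at most $d^c$, and $100/\delta\le n\le d^{ck}$.

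For $n\gtrsim d/\delta$ and $\|\mu^*\|\le d$, the optimal error is attainable in one pass with $O(d^2\delta^{-1}\log n)$ bits, and in two passes with $\mathrm{poly}(d,\log n)$ bits. So the exponent of $1/\delta$ is sharp and the restriction to one pass is necessary. The main tool is an indistinguishability theorem for streams that remains valid when the hidden parameter is revealed afterwards.

## 1 Introduction

Robust mean estimation asks for the mean of a distribution from samples that have been partly overwritten. For a small fraction of outliers, efficient algorithms with dimension-free error have been known since [DKK+16]. This paper concerns the other end of the range, where the genuine samples form only a narrow majority.

**Definition 1.1 ($\varepsilon$-corruption).** Let $x_1^*,\dots,x_n^*$ be i.i.d. from a distribution with mean $\mu^*$. An adversary who knows the distribution, the samples and the algorithm produces $z_1,\dots,z_n$, with $z_i=x_i^*$ for at least $(1-\varepsilon)n$ indices $i$. Throughout, $\delta=1-2\varepsilon>0$.

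Two explanations of the same corrupted data share at least $\delta n$ points. Chen, Sridharan and Steurer [CSS25] base their analysis of the canonical sum-of-squares program on this overlap. For distributions with certifiably bounded $k$-th moments, with $k$ a power of two, they obtain error $O(\sqrt k\,\delta^{-1/k})$ from $d^{O(k)}$ samples. For Gaussians, the choice $k\approx\log(1/\delta)$ gives the optimal error $O(\sqrt{\log(1/\delta)})$ from quasi-polynomially many samples. They ask whether this error is possible in polynomial time.

The sample size is not forced by statistics. Peng and Neykov [PN26] show that the minimax error near the breakdown point has order $\sqrt{d/(\delta n)}+\sqrt{\log(1/\delta)}$. It is not forced by running time either. List decoding [CSV17, DKK+21] produces a constant number of candidates, and majority votes between pairs of candidates select a good one (Section 2.4).

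That procedure reads the data twice: once to find the candidates, and once to count votes to within $\delta n$. An overlap argument asks instead for a property of the data, such as bounded moments, that excludes every distant rival before the rival is known. This difference suggests the following question.

> *If the data can be read only once and memory is limited, are $d^{\Omega(k)}$ samples necessary for error $\sqrt k\,\delta^{-1/k}$?*

We show that they are, for Gaussian data and memory up to almost $d/\delta$, whenever $k$ lies between a large constant and $\log(1/\delta)$ and the error is at most a small power of $d$. We assume $n\ge100/\delta$, so that rounding $\varepsilon n$ to an integer has a negligible effect on $\delta$.

### 1.1 Our Results

**Definition 1.2 (One-pass algorithm).** A one-pass algorithm with $s$ bits of memory has states $M_t\in\{0,1\}^s$, updates $M_t=\phi_t(M_{t-1},z_t)$, and an output $\hat\mu(M_n)$. The maps are arbitrary measurable functions. They and $M_0$ may depend on $n,d,\varepsilon$ and on a random seed, which costs no memory and is hidden from the adversary.

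An algorithm *achieves error $r$* if, for every $\mu^*$ with $\|\mu^*\|\le d$ and every $\varepsilon$-corruption of samples from $\mathcal N(\mu^*,I_d)$, it satisfies $\|\hat\mu-\mu^*\|\le r$ with probability at least $2/3$.

Some bound on $\|\mu^*\|$ is needed for finitely many bits to describe an answer.

#### 1.1.1 The Trade-off between Samples and Error

**Theorem 1.3.** For all $\eta\in(0,1)$ and $K\ge1$ there is $c>0$ with the following property. Let $k$ be a real number, and suppose that

$$\frac1c\le k\le\log\frac1\delta,\qquad r:=K\sqrt k\,\delta^{-1/k}\le d^c,\qquad \frac{100}{\delta}\le n\le d^{ck}.$$

Then every one-pass algorithm that achieves error $r$ uses more than $(d/\delta)^{1-\eta}$ bits of memory.

The theorem makes no complexity assumption and puts no limit on running time. Our adversary never inspects or reorders the clean samples. Gaussians have certifiably bounded moments, so the bound also applies to algorithms for the larger class treated in [CSS25].

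For example, let $\delta=d^{-a}$ and $100/\delta\le n\le d^b$ for constants $a,b>0$. Taking $k$ to be a large constant shows that $(d/\delta)^{1-\eta}$ bits force error $d^{\Omega(1)}$. The minimax error is $O(\sqrt{\log d})$ as soon as $n\ge d/\delta$.

#### 1.1.2 Optimal Error for Gaussians

**Corollary 1.4.** For all $\eta\in(0,1)$ and $K\ge1$ there is $c>0$ with the following property. Suppose that $1/c\le\log(1/\delta)\le d^c$ and $n\ge100/\delta$. If a one-pass algorithm with $s$ bits achieves error $K\sqrt{\log(1/\delta)}$, then

$$s>(d/\delta)^{1-\eta}\qquad\text{or}\qquad n>d^{\,c\log(1/\delta)}.$$

The second alternative is the sample size of [CSS25], up to the constant in the exponent.

#### 1.1.3 Tightness

**Theorem 1.5.** There is an absolute constant $C$ such that, for $n\ge Cd/\delta$, error $O(\sqrt{\log(e/\delta)})$ is achieved by

1. a polynomial-time algorithm that makes two passes and uses $\mathrm{poly}(d,\log n)$ bits;
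2. a one-pass algorithm, with no bound on running time, that uses $O(d^2\delta^{-1}\log n)$ bits.

Part 1 is a routine combination of known tools, included to mark the limits of the lower bound. Part 2 shows that the memory exponent of $1/\delta$ cannot exceed one.

At $\log(1/\delta)=d^c$ and $n=\lceil Cd/\delta\rceil$, these results give a separation. Two passes need only $\mathrm{poly}(d)$ bits, whereas one pass needs $\exp(\Omega(d^c))$ bits.

### 1.2 Technical Overview

Let $v$ be a random unit vector, and let the last $\varepsilon n$ points come from $\mathcal N(Rv,I_d)$. If the earlier points all come from $\mathcal N(0,I_d)$, then $0$ is a valid mean. If they contain $\delta n$ samples from $\mathcal N(Rv,I_d)$, then $Rv$ is a valid mean. The algorithm must therefore notice a cluster of weight about $\delta$ before it learns where to look.

Following Diakonikolas, Kane and Stewart [DKS17, DKS18], we conceal this cluster by matching Gaussian moments. We first conceal a cluster of weight $\alpha\ge\delta^\eta$. We then *dilute* the resulting distribution, drawing from it with probability $\rho=4\delta/\alpha$ and from $\mathcal N(0,I_d)$ otherwise.

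The end of the stream reveals $v$, so hardness of detection with $v$ hidden is not enough. We need the memory state to have nearly the same law in both cases *conditionally on $v$*. Moreover, the memory may be far larger than $d^2$, so it may hold many complete samples.

Say that the state *remembers* a sample if that sample made the state more than $e^p$ times as likely. We will take $p=d^{1-\eta/2}$. A state of $s$ bits remembers only $O(1+s/p)$ samples. After dilution, their total effect is $O(\rho(1+s/p))$.

A forgotten sample has negligible effect, provided that the previous state says little about $v$. This proviso is itself a form of the statement being proved. We resolve the circularity by expanding along chains: a state remembers a sample, the state just before that sample remembers another, and so on. The total weight of the chains decays geometrically in their length. Truncating at length $O(\log n)$ gives an approximate likelihood ratio whose moments we can bound directly.

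### 1.3 Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathrm i=\sqrt{-1}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm under the relevant probability measure. The conjugate exponent is $p'=p/(p-1)$. The Hermite polynomials are defined by

$$e_\omega(y):=e^{\omega y-\omega^2/2}=\sum_{b\ge0}\omega^b\,\mathrm{He}_b(y)/b!.$$

For every $\omega\in\mathbb C$, this series converges in $L^2(\mathcal N(0,1))$. For a multi-index $\beta$, we put $\mathrm{He}_\beta(x)=\prod_i\mathrm{He}_{\beta_i}(x_i)$.

### 1.4 Organization

Section 2.1 constructs the hard distribution, and Section 2.2 proves the indistinguishability theorem. Section 2.3 deduces the lower bounds and compares the argument with earlier work. Section 2.4 gives the algorithms. Appendix A collects standard facts, and Appendix B proves a deferred norm estimate.

## 2 Robust Mean Estimation in One Pass

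### 2.1 Hiding the Overlap

The next lemma is a variant of the construction in [DKS18]. We need explicit dependence on the number of matched moments, and control of all the higher Hermite coefficients.

**Lemma 2.1.** Let $\ell\ge2$ be even, let $R\ge\sqrt\ell$, and put $\alpha=(\sqrt\ell/(7R))^\ell$. There is $f:\mathbb R\to\mathbb R$ such that

1. $1+f(y)\ge\alpha\,e_R(y)$ for all $y$;
2. $f=\sum_{b>\ell}\gamma_b\,\mathrm{He}_b/b!$, with $|\gamma_b|\le2R^b$;
3. $\|f\|_2\le e^{R^2}$ under $\mathcal N(0,1)$.

*Proof.* For integers $-\ell/2\le a\le\ell/2$, set

$$\omega_a=\frac{\mathrm ia}{\sqrt\ell},\qquad \lambda_a=\prod_{a'\ne a}\frac{R-\omega_{a'}}{\omega_a-\omega_{a'}},\qquad f=\alpha e_R-\alpha\sum_a\lambda_ae_{\omega_a}.$$

The terms for $a$ and $-a$ are conjugate, so $f$ is real. Since $|\omega_a|\le\sqrt\ell/2\le R/2$,

$$\sum_a|\lambda_a|\le\sum_a\frac{(\sqrt5R/2)^\ell\,\ell^{\ell/2}}{(\ell/2+a)!\,(\ell/2-a)!}=\frac{(\sqrt5R)^\ell\,\ell^{\ell/2}}{\ell!}\le\Big(\frac{\sqrt5\,eR}{\sqrt\ell}\Big)^\ell.$$

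Also $|e_{\omega_a}(y)|\le e^{\ell/8}$ and $\sqrt5\,e^{9/8}<7$. Hence $|f-\alpha e_R|\le\alpha e^{\ell/8}\sum_a|\lambda_a|\le1$ everywhere. This proves the first claim, and gives $\|f\|_2\le e^{R^2/2}+1\le e^{R^2}$.

The Hermite coefficients are $\gamma_b=\alpha(R^b-\sum_a\lambda_a\omega_a^b)$. They vanish for $0\le b\le\ell$ by Lagrange interpolation. They satisfy $|\gamma_b|\le2R^b$ because $\alpha\le1$ and $\alpha\sum_a|\lambda_a|\le1$. ∎

For a unit vector $v$, put $f_v(x)=f(\langle v,x\rangle)$. Then $1+f_v$ is a probability density relative to $\mathcal N(0,I_d)$, and the corresponding distribution contains $\mathcal N(Rv,I_d)$ as a component of weight $\alpha$.

**Lemma 2.2.** Let $x\sim\mathcal N(0,I_d)$, let $v$ be uniform on the unit sphere, and define $(Tg)(v)=\mathbb E_x[g(x)f_v(x)]$. Let $p\ge2$ be an integer, let $q\ge2$, and suppose that $\theta:=(pq/d)^{1/4}$ satisfies $6\theta R\le1$. Then for all $g\in L^2$,

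$$\|Tg\|_q\le9\,(3\theta R)^\ell\,\|g\|_{p'}.$$

The proof is in Appendix B. The estimate is useful even when $p$ is almost as large as $d$, and this is the source of the factor $d^{1-\eta}$ in Theorem 1.3.

### 2.2 Indistinguishability after the Secret Is Revealed

The result of this section is not specific to Gaussians. Let $P$ be a probability measure and $v$ a random index. Let $f_v(x)$ be jointly measurable, with

$$f_v\ge-1,\qquad\mathbb E_Pf_v=0,\qquad\|f_v\|_2\le B$$

for every $v$, where $B\ge1$. Define $(Tg)(v)=\mathbb E_P[gf_v]$. For $\rho\in(0,1]$, let $P_v$ have density $1+\rho f_v$ relative to $P$.

**Theorem 2.3 (Dilution).** Let $N\ge50$ and $p\ge q\ge8\log N\cdot\log(NB)$. Suppose that $\|Tg\|_q\le\tau\|g\|_{p'}$ for all $g\in L^2(P)$, and that

$$\tau\le\frac1{16N^2},\qquad\rho\Big(\frac sp+3\Big)\le\frac1{200}.$$

Consider a deterministic one-pass algorithm with $s$ bits. Let $\mathcal M$ and $\mathcal M_v$ be the laws of its state after $N$ i.i.d. samples from $P$ and from $P_v$, respectively. Then

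$$\mathbb E_v\,d_{TV}(\mathcal M_v,\mathcal M)\le\frac1{20}.$$

Throughout the proof, $x_1,\dots,x_N$ are i.i.d. from $P$ and independent of $v$, and $M_t=\phi_t(M_{t-1},x_t)$. Put

$$j=\lceil\log N\rceil,\qquad J=\lceil2s/p\rceil+4.$$

Since $j+1\le2\log N$ and $\log(50NB)\le2\log(NB)$, the hypotheses give

$$(50NB)^{j+1}\le e^{q/2}\le e^{p/2},\qquad 2\rho J\le\tfrac1{50}.\tag{2.1}$$

**Remembered samples.** For $0\le i\le t$, let $\kappa_{i,t}(m,m')$ be the probability that the algorithm, started in state $m$ at time $i$ and given samples from $P$, is in state $m'$ at time $t$. For $1\le i\le t$, define

$$g^{i,t}_{m,m'}(x)=\frac{\kappa_{i,t}(\phi_i(m,x),m')}{\kappa_{i-1,t}(m,m')}.$$

If the denominator is zero, then the numerator is zero almost surely, and we set $g^{i,t}_{m,m'}=0$. In all cases $\mathbb E_P\,g^{i,t}_{m,m'}\le1$. The samples remembered at time $t$ are indexed by

$$\Lambda_t=\big\{i\in[t]:\ g^{i,t}_{M_{i-1},M_t}(x_i)>e^p\big\},\qquad\Lambda_0=\emptyset.$$

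This set depends only on $x_1,\dots,x_t$.

**Lemma 2.4.** The event $\mathcal G$ that $|\Lambda_t|<J$ for all $t\le N$ has probability at least $1-e^{-p}$.

*Proof.* Fix $t$ and $m'$. The event $g^{i,t}_{M_{i-1},m'}(x_i)>e^p$ is determined by $x_1,\dots,x_i$. By Markov's inequality, its probability given $x_1,\dots,x_{i-1}$ is at most $e^{-p}$. So it occurs for at least $J$ values of $i$ with probability at most $N^Je^{-pJ}\le e^{-pJ/2}$. A union bound over $t$ and $m'$ gives failure probability at most $N2^se^{-s-2p}\le e^{-p}$. ∎

**The approximate likelihood ratio.** Define functions of $(v,x_1,\dots,x_t)$ by

$$F_t^{(0)}=1,\qquad F_t^{(a+1)}=\rho\sum_{i\in\Lambda_t}f_v(x_i)\,F_{i-1}^{(a)},\qquad F_t=\sum_{a=0}^jF_t^{(a)}.$$

Thus $F_t^{(a)}$ is the sum of $\rho^af_v(x_{i_1})\cdots f_v(x_{i_a})$ over all *chains*

$$i_1\in\Lambda_t,\quad i_2\in\Lambda_{i_1-1},\quad\dots,\quad i_a\in\Lambda_{i_{a-1}-1}.$$

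The indices in a chain are strictly decreasing. Norms of these functions are taken jointly over $v$ and the samples.

**Lemma 2.5.** For $t\le N$ and $1\le a\le j+1$, we have $\|F_t^{(a)}\|_1\le3\cdot50^{-a}$. Moreover, $\|F_t\|_{q'}\le2e$.

*Proof.* Bounding the sum over chains by the sum of absolute values over all $a$-element subsets of $[N]$ gives

$$\|F_t^{(a)}\|_2\le(NB)^a.\tag{2.2}$$

Chains are chosen adaptively, so for the $L^1$ bound we control all small subsets at once. For $S\subseteq[N]$, put $w_S=\mathbb E_v\prod_{i\in S}f_v(x_i)$, with $w_\emptyset=1$. Put $W=\sum_{|S|\le j+1}|w_S|$.

Since $f_v\ge-1$, we have $|f_v|\le2+f_v$, and hence $\|f_v\|_1\le2$. Fact A.1 and (2.1) give $\|f_v\|_{p'}\le2B^{2/p}\le4$. Let $v'$ be an independent copy of $v$. For $|S|\le j+1\le q$,

$$\mathbb E\,w_S^2=\mathbb E_{v'}\mathbb E_v\big[(Tf_{v'})(v)^{|S|}\big]\le(4\tau)^{|S|}\le(2N)^{-2|S|}.$$

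Therefore $\mathbb EW\le\sum_{b\ge0}N^b(2N)^{-b}=2$. For every set $A\subseteq[N]$ of size $a$,

$$\mathbb E_v\prod_{i\in A}|f_v(x_i)|\le\mathbb E_v\prod_{i\in A}\big(2+f_v(x_i)\big)=\sum_{S\subseteq A}2^{a-|S|}w_S\le2^aW.$$

On $\mathcal G$ there are at most $J^a$ chains, and they do not depend on $v$. Off $\mathcal G$ we use Cauchy–Schwarz, (2.2) and Lemma 2.4. Together with (2.1), this yields

$$\|F_t^{(a)}\|_1\le2(2\rho J)^a+(NB)^ae^{-p/2}\le3\cdot50^{-a}.$$

In particular $\|F_t\|_1\le2$. Also $\|F_t\|_2\le(NB)^{j+1}\le e^{q/2}$, so Fact A.1 gives $\|F_t\|_{q'}\le2e$. ∎

*Proof of Theorem 2.3.* For an integrable function $Y$ of $v$ and the samples, define the seminorm

$$\|Y\|_{[t]}=\mathbb E_v\sum_m\Big|\mathbb E_x\big[Y\,\mathbf 1\{M_t=m\}\big]\Big|\ \le\ \|Y\|_1.$$

The true likelihood ratio is $L_t=\prod_{i\le t}(1+\rho f_v(x_i))$, and the quantity we must bound is $\frac12\|L_N-1\|_{[N]}$.

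If $Y$ depends only on $v,x_1,\dots,x_{t-1}$, then

$$\|Y\|_{[t]}\le\|Y\|_{[t-1]},\qquad\|(1+\rho f_v(x_t))Y\|_{[t]}\le\|Y\|_{[t-1]}.\tag{2.3}$$

Indeed, for fixed $v$, each left side applies a Markov kernel to the signed measure $m\mapsto\mathbb E_x[Y\mathbf 1\{M_{t-1}=m\}]$. The kernel is one step of the algorithm under $P$ or under $P_v$.

*Step 1: forgotten samples.* Fix $1\le i\le t$, and let $\bar g_{m,m'}=g^{i,t}_{m,m'}\mathbf 1\{g^{i,t}_{m,m'}\le e^p\}$. This function lies in $[0,e^p]$ and has mean at most one, so

$$\|\bar g_{m,m'}\|_{p'}\le(e^p)^{1/p}=e,\qquad\text{and hence}\qquad\|T\bar g_{m,m'}\|_q\le e\tau.$$

Integrating first over $x_{i+1},\dots,x_t$ and then over $x_i$ gives

$$\mathbb E_x\big[F_{i-1}f_v(x_i)\mathbf 1\{i\notin\Lambda_t,\ M_t=m'\}\big]=\mathbb E_x\big[F_{i-1}\,\kappa_{i-1,t}(M_{i-1},m')\,(T\bar g_{M_{i-1},m'})(v)\big].$$

Take absolute values, sum over $m'$, and average over $v$. The pair $(M_{i-1},M_t)$ is independent of $v$. So Hölder's inequality and Lemma 2.5 give

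$$\big\|F_{i-1}f_v(x_i)\mathbf 1\{i\notin\Lambda_t\}\big\|_{[t]}\le\mathbb E\Big[|F_{i-1}|\cdot\big|(T\bar g_{M_{i-1},M_t})(v)\big|\Big]\le2e\cdot e\tau\le15\tau.\tag{2.4}$$

*Step 2: the residual.* The true ratio satisfies $L_t=1+\rho\sum_{i\le t}f_v(x_i)L_{i-1}$. The amount by which $F_t$ violates this equation is

$$D_t:=1+\rho\sum_{i\le t}f_v(x_i)F_{i-1}-F_t=F_t^{(j+1)}+\rho\sum_{i\in[t]\setminus\Lambda_t}f_v(x_i)F_{i-1}.$$

We have $\rho\le1/600$ and $50^{-j}\le N^{-3}$. Thus Lemma 2.5 and (2.4) imply

$$\|D_t\|_{[t]}\le\frac3{50N^3}+15\rho N\tau\le\frac1{200N}.$$

*Step 3: accumulating the error.* Subtracting the definitions of $D_t$ and $D_{t-1}$ gives

$$F_t-L_t=(1+\rho f_v(x_t))(F_{t-1}-L_{t-1})+D_{t-1}-D_t,$$

where $F_0=L_0=1$ and $D_0=0$. By (2.3), the quantity $\|F_t-L_t\|_{[t]}$ increases by at most $1/(100N)$ per step. Consequently,

$$\|L_N-1\|_{[N]}\le\|L_N-F_N\|_{[N]}+\|F_N-1\|_1\le\frac1{100}+\frac3{49}<\frac1{10}.\qquad∎$$

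### 2.3 The Lower Bound for Gaussian Mean Estimation

We first prove a version with free parameters.

**Theorem 2.6.** Let $\ell\ge2$ be even, $R\ge\sqrt\ell$, and $n\ge100/\delta$. Put $q=8\log n\,(\log n+R^2)$, and let $p\ge q$ be an integer. Suppose that

$$12n\le\Big(\frac d{1296\,pqR^4}\Big)^{\ell/8},\qquad 800\,\delta\Big(\frac{7R}{\sqrt\ell}\Big)^\ell\Big(\frac sp+3\Big)\le1.\tag{2.5}$$

Then no one-pass algorithm with $s$ bits achieves an error $r<R/2$.

*Proof.* Take $f$ and $\alpha$ from Lemma 2.1. Set

$$P=\mathcal N(0,I_d),\qquad N=\lceil(1-\varepsilon)n\rceil,\qquad B=e^{R^2},\qquad\rho=4\delta/\alpha,$$

and let $v$ be uniform on the unit sphere. The first condition in (2.5) says that $(6\theta R)^\ell\le(12n)^{-2}$. Hence Lemma 2.2 applies and gives $\tau\le1/(16N^2)$. That condition also implies $R\le d$. The second condition says that $\rho(s/p+3)\le1/200$. So Theorem 2.3 applies to the first $N$ steps of the algorithm, for every value of its seed.

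Given $v$, consider two streams with independent entries.

| | first $N$ points | last $n-N$ points |
|---|---|---|
| Stream 0 | $\mathcal N(0,I_d)$ | $\mathcal N(Rv,I_d)$ |
| Stream 1 | $P_v$ | $\mathcal N(Rv,I_d)$ |

The last parts have the same law given $v$. Averaged over $v$ and the seed, the probabilities of the event $\|\hat\mu\|<R/2$ under the two streams therefore differ by at most $1/20$.

Stream 0 is an $\varepsilon$-corruption of samples with mean $0$. So an algorithm with error $r<R/2$ gives this event probability at least $2/3$.

For Stream 1, Lemma 2.1 gives $1+\rho f_v\ge\rho(1+f_v)\ge4\delta\,e_R(\langle v,\cdot\rangle)$. Hence

$$P_v=4\delta\,\mathcal N(Rv,I_d)+(1-4\delta)\,Q_v$$

for some probability measure $Q_v$. Starting from samples of $\mathcal N(Rv,I_d)$, the adversary keeps the last $n-N$. It keeps each of the first $N$ independently with probability $4\delta$, and replaces the others by draws from $Q_v$.

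This is an $\varepsilon$-corruption provided that at least $2N-n$ of the first $N$ points are kept. We have $2N-n\le\delta n+2\le1.02\,\delta n$, and the number kept is binomial with mean at least $2\delta n\ge200$. By Chebyshev's inequality, too few are kept with probability at most $0.03$. In that case the adversary leaves the sample unchanged instead.

On Stream 1, the output is thus within $r$ of $Rv$ with probability at least $2/3-0.03$. The event $\|\hat\mu\|<R/2$ then has probability at most $1/3+0.03$. The two probabilities differ by more than $1/20$, a contradiction. ∎

*Proof of Theorem 1.3.* Choose $\beta\in(0,1)$, depending only on $\eta$ and $K$, such that

$$\beta\Big(1+\log\big(21K\sqrt{2/\beta}\big)\Big)\le\eta.$$

We take $c\le1/2$ sufficiently small in terms of $\beta$ and $\eta$. The hypotheses give $\delta\le e^{-1/c}$ and $1/c\le k\le r^2\le d^{2c}\le d$, so both $1/\delta$ and $d$ are large.

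Suppose that $s\le(d/\delta)^{1-\eta}$. Let $\ell\ge2$ be an even integer in $[\beta k/2,\beta k]$, and set $R=3r$ and $p=\lceil d^{1-\eta/2}\rceil$. Since $k\le\log(1/\delta)$,

$$(7R/\sqrt\ell)^\ell\le\big(21K\sqrt{2/\beta}\;\delta^{-1/k}\big)^{\beta k}\le\delta^{-\eta}.$$

The left side of the second condition in (2.5) is therefore at most $800d^{-\eta/2}+2400\delta^{1-\eta}\le1$.

Next, $\log n\le k\log(d^c)\le d^{3c}$ and $R^2\le9d^{2c}$, so $q\le80d^{6c}$. For small $c$, this gives $q\le p$ and $1296\,pqR^4\le d^{1-\eta/4}$. The right side of the first condition in (2.5) is then at least

$$d^{\eta\beta k/64}\ge d^{2ck}\ge12n.$$

Theorem 2.6 rules out error $r=R/3$. ∎

*Proof of Corollary 1.4.* Theorem 1.3 remains true when $c$ is decreased, so assume $c\le(eK)^{-2}$. Take $k=\log(1/\delta)$. Then $K\sqrt{\log(1/\delta)}\le r=eK\sqrt k\le k\le d^c$, and the theorem applies. ∎

#### 2.3.1 Discussion of Earlier Work

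Hidden-direction distributions were introduced in [DKS17] to prove statistical query lower bounds. In [DKS18] they give such a bound for list decoding with a small fraction of inliers. Our reduction shows that one-pass estimation near the breakdown point contains this difficult regime, although its inliers are a majority.

Diakonikolas, Kane, Pensia and Pittas [DKPP22] give robust estimators with nearly linear memory for small $\varepsilon$. They use one pass under i.i.d. contamination and polylogarithmically many passes under strong contamination.

The hypothesis on $T$ in Theorem 2.3 is an analytic form of the extractor condition of Garg, Raz and Tal [GRT18], which developed from Raz's lower bound for parity learning [Raz16]. Garg, Kothari, Liu and Raz [GKLR21] showed that noise can multiply the memory needed for learning. Memory–sample trade-offs are also known for non-Gaussian component analysis [DH24], for planted structures [GHPS26], and for robust Gaussian mean testing from an i.i.d. stream [MST27].

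In those problems the algorithm is not given the secret. Theorem 2.3 allows it to be disclosed at the end, in the spirit of everlasting security in the bounded-storage model [ADR02]. Our reduction depends on this feature.

Two questions remain open. We do not show that $d^{O(k)}$ samples *suffice* for a one-pass algorithm with small memory, since the algorithm of [CSS25] stores its input. Our upper and lower memory bounds also differ by roughly a factor of $d$, in addition to the loss governed by $\eta$.

### 2.4 Algorithms

We now prove Theorem 1.5, with $C$ a sufficiently large integer. Both algorithms clip each input coordinate to $[-2n,2n]$ and round it to a multiple of $1/d$. A point then occupies $O(d\log n)$ bits. With probability at least $0.99$, every clean point moves by at most $1$. Below, $z_i$ denotes the processed point.

*Proof of Theorem 1.5, part 1.* In the first pass, store the points at $Cd$ positions chosen uniformly without replacement. With probability at least $0.99$, at least a third of them are uncorrupted.

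The clean samples at these positions are i.i.d. Gaussian. So with probability at least $0.99$, their empirical second moment about $\mu^*$ has operator norm $O(1)$. The same bound, with a larger constant, then holds for the rounded uncorrupted ones. Fact A.4 returns $O(1)$ candidates, one of which is within $O(1)$ of $\mu^*$.

In the second pass, count for each ordered pair $(\nu,\nu')$ of candidates the points with $\|z_i-\nu\|\le\|z_i-\nu'\|$. Say that $\nu$ *beats* $\nu'$ if the count is at least $n/2$. In every pair, at least one candidate beats the other.

A set of at least $n/2$ points contains at least $\lceil\delta n/2\rceil$ uncorrupted ones. By Fact A.3, with probability at least $0.99$, every set of that many uncorrupted points has mean within $r_0=O(\sqrt{\log(e/\delta)})$ of $\mu^*$. So if $\nu$ beats $\nu'$, the convex set $\{y:\|y-\nu\|\le\|y-\nu'\|\}$ contains a point within $r_0$ of $\mu^*$. It follows that

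$$\|\nu-\mu^*\|\le\|\nu'-\mu^*\|+2r_0.$$

Break ties to obtain a tournament, and output a vertex of maximum out-degree. Such a vertex reaches every other vertex in at most two steps, so its error is at most $O(1)+4r_0$. ∎

If the corrupted stream is randomly permuted, the same algorithm runs in one pass, using the first $Cd$ points as its stored sample. The adversary's control of the *positions* of the outliers is therefore essential to Theorem 1.3.

The one-pass algorithm applies the overlap argument of [CSS25] within batches, using resilient sets in the sense of [SCV18].

*Proof of Theorem 1.5, part 2.* Let $m=\lceil Cd/\delta\rceil$. Select

$$n_1=\min\big\{n,\ \lceil C(d/\delta+1/\delta^2)\rceil\big\}$$

positions uniformly without replacement. This can be done sequentially with two counters. Split the selected positions into consecutive batches $U_1,\dots,U_H$, each of size between $m$ and $2m$. Then $H\le n_1/m\le3/\delta$.

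Let $I_b\subseteq U_b$ be the uncorrupted positions. By Hoeffding's inequality, with probability at least $0.99$,

$$\sum_b\big(2|I_b|-|U_b|\big)\ge\delta n_1/2.\tag{2.6}$$

Put $r_0=2+2\sqrt{\log(2em/d)}$. For $S\subseteq U_b$ and $\|\nu\|\le d$, call $(S,\nu)$ *valid* if every $d$ points of $S$ have mean within $r_0$ of $\nu$. By Fact A.3, all the pairs $(I_b,\mu^*)$ are valid, except with probability at most $H(em/d)^{-d}\le0.01$.

The algorithm holds one batch at a time and finds a valid pair $(S_b,\nu_b)$ with $|S_b|$ maximum. It retains only $\nu_b$, rounded to within distance $1$, and the weight

$$w_b=\max\{0,\ 2|S_b|-|U_b|\}.$$

This takes $O((m+H)d\log n)=O(d^2\delta^{-1}\log n)$ bits.

Call batch $b$ *near* if $\|\nu_b-\mu^*\|\le2r_0$, and *far* otherwise. Maximality gives $2|I_b|-|U_b|\le w_b$ for every batch.

For a far batch we have $|S_b\cap I_b|<d$, because $d$ common points would have mean within $r_0$ of both centers. If $w_b>0$, this implies

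$$2|I_b|-|U_b|\le-w_b+2d.$$

If $w_b=0$, the same inequality follows from maximality. Summing over batches and using (2.6),

$$\sum_{b\text{ near}}w_b-\sum_{b\text{ far}}w_b\ge\frac{\delta n_1}2-2dH\ge\delta n_1\Big(\frac12-\frac2C\Big)>0.$$

So the ball of radius $2r_0+1$ around $\mu^*$ contains more than half of the stored weight. Output the center of any ball of that radius with this property. The two balls intersect, so the error is at most $4r_0+2$. ∎

## A Useful Facts

**Fact A.1 (Interpolation).** For $q\ge2$, Hölder's inequality gives $\|Y\|_{q'}\le\|Y\|_1^{1-2/q}\|Y\|_2^{2/q}$.

**Fact A.2 (Gaussian hypercontractivity; see [O'D14]).** Let $q\ge2$. A polynomial $Q$ of degree at most $l$ in independent standard Gaussians satisfies $\|Q\|_q\le q^{l/2}\|Q\|_2$. By duality, the degree-$l$ Hermite component of any $h\in L^2$ satisfies $\|h^{=l}\|_2\le q^{l/2}\|h\|_{q'}$.

The first inequality extends to complex coefficients, because $\|Q\|_q^2\le\|\mathrm{Re}\,Q\|_q^2+\|\mathrm{Im}\,Q\|_q^2$.

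**Fact A.3 (Means of subsets).** Take $m$ i.i.d. samples from $\mathcal N(\mu^*,I_d)$ and an integer $1\le u\le m$. With probability at least $1-(em/u)^{-u}$, every $u$ of the samples have mean within $\sqrt{d/u}+2\sqrt{\log(em/u)}$ of $\mu^*$.

*Proof.* By Gaussian concentration, the mean of a fixed subset deviates by more than $\sqrt{d/u}+t$ with probability at most $e^{-ut^2/2}$. There are at most $(em/u)^u$ subsets. ∎

**Fact A.4 (List decoding with a constant inlier fraction [DKK+21]).** There is a randomized polynomial-time algorithm with the following guarantee. It receives $\sigma$ and $m=\Theta(d)$ points in $\mathbb R^d$. Suppose that some subset $S$ of at least $m/3$ of them satisfies

$$\frac1{|S|}\sum_{z\in S}(z-\mu^*)(z-\mu^*)^T\preceq\sigma^2I_d.$$

Then with probability at least $0.99$ the algorithm returns $O(1)$ vectors, one of which is within $O(\sigma)$ of $\mu^*$.

## B Missing Proofs

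*Proof of Lemma 2.2.* By duality, it suffices to show that

$$\big\|\mathbb E_v[h(v)f_v(\cdot)]\big\|_p\le9(3\theta R)^\ell$$

for every bounded function $h$ on the sphere with $\|h\|_{q'}=1$. The function on the left equals $\sum_{b>\ell}\gamma_b\Psi_b$, with convergence in $L^2$, where

$$\Psi_b(x)=\mathbb E_v\big[h(v)\,\mathrm{He}_b(\langle v,x\rangle)\big]/b!.$$

We will prove that

$$\|\Psi_b\|_p\le\tfrac92(3\theta)^b\qquad\text{for all }b\ge2.\tag{B.1}$$

This is enough. Indeed, $|\gamma_b|\le2R^b$ and $3\theta R\le1/2$, so the $L^p$ norm of the series is at most $9\sum_{b>\ell}(3\theta R)^b\le9(3\theta R)^\ell$. Note that the hypotheses also give $\theta\le1$ and $p\le d$.

Let $y\sim\mathcal N(0,I_d)$ be independent of $x$, and put $\xi=x+\mathrm iy$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. The generating function of the Hermite polynomials gives $\mathrm{He}_b(\langle v,x\rangle)=\mathbb E_y\langle v,\xi\rangle^b$. By Jensen's inequality,

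$$\|\Psi_b\|_p\le\|\Phi_b(\xi)\|_p,\qquad\text{where }\ \Phi_b(\xi)=\mathbb E_v\big[h(v)\langle v,\xi\rangle^b\big]/b!.$$

Write $v=G/\|G\|$ for a standard Gaussian vector $G$. Put $\tilde h(G)=h(v)$ and $\hat h(\beta)=\mathbb E[\tilde h\,\mathrm{He}_\beta]/\sqrt{\beta!}$. We use the identity

$$e^{\langle G,\xi\rangle}=e^{\langle\xi,\xi\rangle/2}\sum_\beta\xi^\beta\,\mathrm{He}_\beta(G)/\beta!.$$

Take its terms of degree $b$ in $\xi$ and integrate against $\tilde h$. Since $\|G\|$ is independent of $v$, we obtain

$$\mathbb E\|G\|^b\cdot\Phi_b(\xi)=\sum_{2a+l=b}\frac{\langle\xi,\xi\rangle^a}{2^aa!}\,Q_l(\xi),\qquad Q_l(\xi)=\sum_{|\beta|=l}\hat h(\beta)\frac{\xi^\beta}{\sqrt{\beta!}}.\tag{B.2}$$

We bound the two factors of each summand in $L^{2p}$. The monomials $\xi^\beta$ are orthogonal, with $\mathbb E|\xi^\beta|^2=2^{|\beta|}\beta!$. Applying both parts of Fact A.2 gives

$$\|Q_l(\xi)\|_{2p}\le(2p)^{l/2}\,2^{l/2}\,\|\tilde h^{=l}\|_2\le(2\sqrt{pq})^l.$$

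For an integer $u\ge1$, the multinomial theorem and the same orthogonality give

$$\mathbb E|\langle\xi,\xi\rangle|^{2u}=4^u(u!)^2\sum_{|\beta|=u}\prod_{i=1}^d\binom{2\beta_i}{\beta_i}=16^u\,u!\prod_{i=0}^{u-1}\Big(\frac d2+i\Big)\le\Big(16u\big(\tfrac d2+u\big)\Big)^u.$$

Here we used that the sum over $\beta$ is the coefficient of $t^u$ in $(1-4t)^{-d/2}$. Now take $u=pa$ with $a\ge1$. Using $a!\ge(a/e)^a$ and $p\le d$,

$$\frac{\|\langle\xi,\xi\rangle^a\|_{2p}}{2^aa!}\le(2e)^a\Big(\frac{pd}{2a}+p^2\Big)^{a/2}\le(7\sqrt{pd})^a.$$

The final bound also holds for $a=0$.

For $b\ge2$ we have $\mathbb E\|G\|^b\ge d^{b/2}$. Applying Hölder's inequality to (B.2) therefore yields

$$\|\Phi_b(\xi)\|_p\le\sum_{2a+l=b}\big(7\sqrt{p/d}\big)^a\big(2\sqrt{pq/d}\big)^l\le\sum_{2a+l=b}(7\theta^2)^a(2\theta^2)^l\le(3\theta)^b\sum_{a\ge0}(7/9)^a.$$

The last sum equals $9/2$, which proves (B.1). ∎
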